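# POWER MIRROR WITHOUT MOMENTS: EXACT SAMPLING AND CERTIFICATION FROM BEHAVIOR DRAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A behavior policy is often easy to sample and hard to integrate against. The Power-Mirror update reweights such a policy by a ratio in $[L,U]$ that depends on three of its moments. When these moments are known, rejection sampling executes the update with $U$ behavior draws on average. We ask what it costs not to know them. Every exact sampler needs at least $\max\{U,2-L\}$ expected draws in the worst case. We attain this number exactly for all powers $p\le2$, for every power when the shift is at least five times the critic range, and for all parameter pairs used in the original experiments. In these cases, unknown moments add nothing to the cost when $p\ge2$ and add exactly $2-L-U$ draws when $p<2$. For the remaining parameters we match the lower bound up to a factor independent of $p$. For all parameters, we construct unbiased importance weights that always lie in $[L,U]$. Held-out certification therefore keeps its confidence width without evaluating any density or normalizer.

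## 1 INTRODUCTION

Many offline reinforcement learning methods improve a behavior policy by reweighting its actions. If that policy is a generative model or a black-box controller, the learner may only be able to draw an action and score it with a critic. Exponential reweighting fits this setting, because its unknown normalizer cancels in rejection sampling.

Power Mirror (Anonymous, 2027) has no such cancellation. It centers the critic at the behavior mean, applies a shifted power, divides by a power mean, and adds a correction. The resulting ratio lies in a sharp interval $[L,U]$. That work samples the update when the moments can be computed, and otherwise fits an actor to it. Its sharp actor needs an exact calibration integral, and its deployment test needs the numerical ratio at every logged action.

**The question.** Can the ideal update be executed and certified from behavior draws alone, and how many draws does one action cost? The precise constant matters. Moving-anchor iteration uses each policy as the base of the next, so an overhead factor $c$ becomes $c^K$ after $K$ updates.

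**Each end of the ratio interval has a price.** To favor a rare good action by a factor $U$, a sampler must inspect $U$ draws on average. To reduce a rare bad action by a factor $L$, it must look past that action with probability $1-L$. These give the lower bounds $U$ and $2-L$, which cross at $p=2$. We show that the larger one can be attained. The sampler deals with the unknown moments only after it sees a better action, and such an action has already saved enough draws to pay for the work.

In summary, we prove (i) a lower bound for every exact sampler; (ii) matching samplers in the ranges stated above, including samplers for nested updates; (iii) unbiased weights inside the sharp interval, for all parameters; and (iv) that exact execution of the calibrated actor can have infinite expected cost. Related work and all proofs follow the references.

## 2 The sampling model and a two-sided lower bound

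Fix a state and write $w$ for its behavior distribution. Assume the critic takes values in a known interval $[Q_-,Q_-+D]$ with $D>0$, as it does with a bounded output head. Fix $p>1$ and a shift $b>D$. Put $\alpha=p-1$ and $\eta=D/b$. The *score* of an action is $x(a)=(Q(a)-Q_-)/b\in[0,\eta]$. Define

$$\mu=\mathbb E_wx,\quad z(v)=1+v-\mu,\quad M_s=\mathbb E_w z(x)^s,\quad B=M_p^{\alpha/p},\quad R=M_\alpha/B\le1 .$$

The Power-Mirror policy is $\pi=rw$, where

$$r=1+\frac{z(x)^\alpha-M_\alpha}{B}.\tag{1}$$

In terms of the tilted distributions $w_s=z(x)^s w/M_s$,

$$\pi=R\,w_\alpha+(1-R)\,w.\tag{2}$$

Theorem 1 of Anonymous (2027) gives the sharp bounds $L\le r\le U$ and $|r-1|\le H$, with

$$L=(1-\eta)^\alpha,\qquad U=(1+\eta)^\alpha,\qquad H=\max\{1-L,\;U-1\}.$$

Here $H=1-L$ for $p\le2$, and $H=U-1$ for $p\ge2$.

A *proposal* is an independent draw from $w$ together with its score. An *exact sampler* knows $p$ and $\eta$, requests proposals one at a time, and may use private randomness. For every $w$, it must stop almost surely and return an action with law $\pi$. The *cost* of a procedure is its expected number of proposals, including those used only to learn about the moments.

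Let $N^\star_{p,\eta}$ be the infimum over exact samplers of the worst-case cost over $w$. Our upper bounds hold on every measurable action space. For lower bounds we assume that the scores $0$ and $\eta$ are both attained.

**Theorem 1 (Two-sided lower bound).** *For every $p>1$ and $0<\eta<1$,*

$$N^\star_{p,\eta}\ge1+H=\max\{U,\;2-L\}.$$

The constant $H$ was introduced as the factor by which the update transfers critic error. It also bounds from below the number of extra draws needed to execute the update.

## 3 Optimal sampling for powers up to two

A *coin* for $f\in[0,1]$ is a procedure that uses fresh proposals and returns heads with probability exactly $f$. The number $f$ may depend on $w$.

Let $\nu\ge0$ be a known density on $[0,\eta]$ with mass $|\nu|\le1$. For each $v$, suppose we have a coin for $f(v)$ with cost $c(v)$. The following procedure is a *duel*.

1. Draw a proposal $A$. With probability $1-|\nu|$, return it.
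2. Draw a level $V$ with density $\nu/|\nu|$. If $x(A)>V$, return $A$.
3. Draw a proposal $A'$. If $x(A')\le V$, return $A$.
4. Flip the coin for $f(V)$. Return $A'$ on heads and $A$ on tails.

Returning $A'$ is a *switch*. Write $F(v)=\Pr(x\le v)$ and $\bar F=1-F$.

**Lemma 1 (Law and cost of a duel).** *Let $g(x)=\int_0^x\nu f$. The duel returns an action with law $(1+g(x)-\mathbb E_wg(x))\,w$. It switches with probability $\int\nu F\bar Ff$, and its cost is*

$$1+|\nu|-\int_0^\eta\nu\bar F\,(1-Fc).\tag{3}$$

For $p\le2$, take

$$\nu(v)=\alpha(1-\eta+v)^{\alpha-1},\qquad f(v)=\left(\frac{1-\eta+v}{z(v)}\right)^{1-\alpha}\frac1B .\tag{4}$$

Then $|\nu|=1-L$, and the output law is (1). We construct coins for $f$ that make the integral in (3) nonnegative.

**Theorem 2 (Exact cost for small powers).** *For $1<p\le2$ and $0<\eta<1$, there is an exact sampler with cost at most $2-L$ for every $w$. Hence $N^\star_{p,\eta}=2-L$.*

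At $p=2$ this equals $U=1+\eta$, the cost of rejection sampling with known moments. Below $p=2$ it is strictly larger than $U$, although it remains below two draws.

## 4 Larger powers and moving anchors

For large $p$, the upper ratio exceeds what one duel can produce. We instead build $w_{s+1}$ from a duel between draws of $w_s$. Each such step multiplies the cost by at most $1+\eta$. The construction keeps track of its first proposal, so the mixture (2) needs a coin for $R$ only after a switch.

**Theorem 3 (Exact cost for larger powers).** *Let $p>2$. There is an exact sampler with cost at most $U$ for every $w$, and hence $N^\star_{p,\eta}=U$, in each of these cases:*

*(a) $\eta\le1/5$, with any real $p>2$;*

*(b) $\eta\le1/2$, with $p\in\{3,4,5,6\}$.*

*For every $p>2$ and $0<\eta<1$,*

$$U\le N^\star_{p,\eta}\le\left(1+\tfrac34\kappa_0+\varepsilon_\eta\right)U,\tag{5}$$

*where*

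$$\kappa_0=\frac{\eta}{1-\eta},\qquad \varepsilon_\eta=\eta\left(1+\tfrac54\kappa_0\right)\frac{\log^2(1-\eta)}{\log^2(1+\eta)}.$$

Case (a) allows arbitrarily large ratio caps. Together with Theorem 2, case (b) covers the settings $\eta=1/2$ and $p=2,4,6$ used by Anonymous (2027).

**Corollary 1 (Nested updates).** *Let $\pi_0=w$, and let $\pi_{k+1}$ be the Power-Mirror update of $\pi_k$ for a given critic $Q_k$. Suppose all updates use one pair $(p,\eta)$ covered by Theorem 2 or by case (a) or (b) of Theorem 3. Then $\pi_K$ can be sampled exactly from $w$ at cost at most $(1+H)^K$. For $p\ge2$ this equals $U^K$, and there are critics for which no exact sampler has smaller worst-case cost.*

Thus, in these cases with $p\ge2$, the cumulative upper ratio of moving-anchor iteration is also its exact worst-case sampling cost. No moment of an intermediate policy is needed.

## 5 A deployment shield without a likelihood evaluator

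An exact sampler does not reveal the ratio at a logged action. An estimated normalizer generally biases the importance weight, and an unbiased estimate with a wider range widens the confidence bound. Both losses can be avoided.

**Theorem 4 (Unbiased weights in the sharp interval).** *For every $p>1$ and $0<\eta<1$, there is a procedure that takes an action $a$, draws proposals, and returns $\widehat r$ with*

$$\mathbb E\,\widehat r=r(a),\qquad L\le\widehat r\le U .$$

*Its cost is bounded by a constant depending only on $p$ and $\eta$.*

Now consider a discounted MDP with discount $\gamma$, rewards in $[0,1]$, and expected return $J$. Let $\pi$ be the Power-Mirror policy of a critic fixed before certification, with the same $(p,\eta)$ at every state. Take $n$ independent behavior trajectories of length $T$ from the deployment start distribution, with rewards $y_{j,i}$. At each logged state–action pair, generate an independent weight $\widehat r_{j,i}$ by sampling the true behavior policy at that state. Set

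$$Z_j=\sum_{i<T}\gamma^i\Big(\prod_{h\le i}\widehat r_{j,h}-1\Big)\big(y_{j,i}-\tfrac12\big),\qquad \mathcal B=\sum_{i<T}\gamma^i\max\{1-L^{i+1},\,U^{i+1}-1\}.$$

**Corollary 2 (Certification from draws).** *With probability at least $1-\delta$,*

$$J(\pi)-J(w)\ge\frac1n\sum_{j=1}^nZ_j-\mathcal B\sqrt{\frac{\log(1/\delta)}{2n}}-\frac{\gamma^T}{1-\gamma}.$$

*The same holds for $K$ nested updates, with products of stagewise weights and with $(L^K,U^K)$ in place of $(L,U)$.*

The two subtracted terms are exactly those in Theorem 4 of Anonymous (2027), which assumes an evaluable ratio. That theorem already requires an executable behavior policy as its fallback. Corollary 2 shows that this access suffices. It uses no new environment transitions.

## 6 The cost of exact calibration

The calibrated actor of Anonymous (2027) starts from a gate $h\in[0,1]$ and a target mean $\tau=(1-L)/(U-L)$. It replaces $h$ by $\tau h/\mathbb E_wh$ if $\mathbb E_wh\ge\tau$, and by $1-(1-\tau)(1-h)/(1-\mathbb E_wh)$ otherwise. It then maps $[0,1]$ affinely onto the ratio interval $[L,U]$.

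Take two actions with gates $0$ and $1$, and let the second have behavior probability $t$. The actor selects that action with probability

$$\varphi(t)=Lt+(U-L)\min\{t,\tau\}.\tag{6}$$

If the second action is better, the policy that maximizes expected score over the ratio box obeys the same formula.

**Proposition 1 (Infinite expected cost).** *Every sampler that realizes (6) for all $t$ has infinite cost at $t=\tau$.*

The calibrated actor was designed as a practical substitute for the ideal update. With access only to draws, the ideal update has bounded cost and the substitute does not.

## 7 Limitations and Conclusion

We have not determined $N^\star_{p,\eta}$ exactly for $p>2$ outside cases (a) and (b). There we prove only (5), whose factor grows as $\eta\uparrow1$. Our costs count expected draws and treat arithmetic and private randomness as free. Randomized weights preserve the Hoeffding width but add variance, which can loosen variance-adaptive bounds.

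Within these limits, Power Mirror can be executed and certified without computing any of the moments that define it. In the ranges we settle, one exact action costs $1+H$ behavior draws in the worst case.

# Appendix

## A Background and related work

**Bernoulli factories.** Keane & O'Brien (1994) characterize the functions of an unknown coin bias that can be simulated exactly. Nacu & Peres (2005) relate running time to smoothness, and Proposition 1 is a pointwise instance of that principle. Mendo (2019) treats a class of power series, and Morina et al. (2022) treat rational maps between finite dice. Recent work (arXiv:2612.47133) samples from powers of an unknown probability mass function at a cost that is optimal up to constant factors. Our target depends on moments of an arbitrary bounded score distribution, and we determine the constant itself in the stated ranges.

**Borrowed building blocks.** Lemma 2 below is the standard Poisson coin (Beskos et al., 2006) with a Gamma time. An exponential time gives the two-coin method (Gonçalves et al., 2017). Pairwise switching underlies proportional imitation (Schlag, 1998) and the tampering attack of Austrin et al. (2014). What we add are the coins for centered moments and the accounting that pays for them from draws already saved.

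**Approximate execution.** Block & Polyanskiy (2023) study approximate rejection sampling. The closest algorithm to our case $p=2$ is that of Huang et al. (2025), which estimates a normalizing constant and then approximately samples a $\chi^2$-regularized policy. Our samplers have no approximation error.

**Random weights.** Importance sampling with unbiased random weights is established (Fearnhead et al., 2008), and range constraints can make such estimators impossible (Jacob & Thiery, 2015). The accept-or-fallback test follows Thomas et al. (2015). The new point in Theorem 4 is that both sharp endpoints survive randomization.

## B Proofs

We repeatedly use Wald's identity. If independent copies of a procedure are called, and the decision to make a call depends only on the past, then the total cost is the expected number of calls times the cost per call.

Throughout, $t=\mu/\eta$ and $u=1-t$. Mark a proposal *high* with probability $x/\eta$, and *low* otherwise. One proposal then gives a coin for $t$ or for $u$.

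### B.1 Proof of the lower bound

Let $a_0,a_1$ have scores $0,\eta$. Let $w^t$ give probability $t$ to $a_1$, and let $\pi^t$ be its update. By (1),

$$\lim_{t\downarrow0}\frac{\pi^t(a_1)}{t}=U,\qquad \lim_{t\uparrow1}\frac{\pi^t(a_0)}{1-t}=L .$$

Let $N_0$ be the number of proposals an exact sampler requests when all of them are $a_0$. It depends only on private randomness. Exactness at $t=0$ forces the output on this path to be $a_0$. Therefore, for every $t$,

$$\mathbb E(1-t)^{N_0}\le\pi^t(a_0).\tag{7}$$

This gives $\pi^t(a_1)\le t\,\mathbb EN_0$, so $\mathbb EN_0\ge U$. Letting $t\uparrow1$ in (7) gives $\Pr(N_0=0)=0$. Dividing by $1-t$ before taking that limit gives $\Pr(N_0=1)\le L$. Hence $\mathbb EN_0\ge2-L$. ∎

### B.2 Coins built from proposals

A *test* is a procedure that succeeds or fails. Call $\Delta\ge0$ *detectable at cost $c$* if there are a known rate $\Lambda$ and a test with

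$$\Lambda\Pr(\text{success})=\Delta,\qquad \Lambda\cdot(\text{cost of the test})\le c .$$

Sums and integrals of detectable quantities with finite total rate are detectable, and their costs add. To see this, choose one test with probability proportional to its rate.

**Lemma 2 (Poisson coins).** *Suppose $\Delta$ is detectable at cost $c$, and let $d\ge0$. Then $e^{-d\Delta}$ and $(1+\Delta)^{-d}$ have coins of cost at most $dc$. If $\Delta>0$, each cost is also at most $c(1-f)/\Delta$, where $f$ is the probability of heads. In particular, the coin for $1/(1+\Delta)$ costs at most $c/(1+\Delta)$.*

*Proof.* Let $\Gamma=d$ in the first case and $\Gamma\sim\mathrm{Gamma}(d,1)$ in the second. Schedule a $\mathrm{Poisson}(\Gamma\Lambda)$ number of tests and stop at the first success. Return heads if there is none. This has probability $\mathbb Ee^{-\Gamma\Delta}$, as required.

Let $m$ be the expected number of tests performed. Then $m\le d\Lambda$, and Wald's identity gives $1-f=m\Delta/\Lambda$. The cost is at most $mc/\Lambda$. ∎

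**Lemma 3 (Coins for the mean and centered moments).**

*(i) For known $\kappa,d\ge0$, the number $f=(1+\kappa u)^{-d}$ has a coin of cost at most $d\kappa$. If $u>0$, the cost is also at most $(1-f)/u$.*

*(ii) For known $0\le\kappa'\le\kappa<1$ and $d\ge0$, the number $\big(\frac{1-\kappa t}{1-\kappa't}\big)^d$ has a coin of cost at most $d\big(\frac{\kappa}{1-\kappa}-\frac{\kappa'}{1-\kappa'}\big)$.*

*(iii) For $1\le q\le2$, the quantity $M_q-1$ is detectable at cost $2(q-1)\eta^2$.*

*Proof.* For (i), apply Lemma 2 to $\kappa u$, which is detectable at cost $\kappa$. For (ii), apply it to

$$\log\frac{1-\kappa't}{1-\kappa t}=\sum_{k\ge1}\frac{\kappa^k-\kappa'^k}{k}\,t^k,$$

testing $t^k$ with $k$ proposals.

For (iii), let

$$\psi(y)=\frac{y^q-1}{y-1}=q\int_0^1(1+\theta(y-1))^{q-1}\,d\theta .$$

Since $z(x)-1=x-\mu$, we have $M_q-1=\operatorname{Cov}(x,\psi(z(x)))$. With independent scores $x,x'$, this becomes

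$$M_q-1=\int_0^\eta\psi'(z(v))\,\mathbb E\big[(x'-x)\mathbf 1\{x\le v<x'\}\big]\,dv .$$

Put $\ell=1-\theta(\eta-v)$ and $\kappa=\theta\eta/\ell$. Both are known, and

$$\psi'(z(v))=q(q-1)\int_0^1\theta\,\ell^{q-2}(1+\kappa u)^{-(2-q)}\,d\theta .$$

Give the following test the rate $\eta q(q-1)\theta\ell^{q-2}\,d\theta\,dv$.

1. Draw $x$ and a uniform $W\in[0,\eta]$. Fail if $x>W$.
2. Draw $x'$. Fail unless both $W$ and $v$ lie in $[x,x')$.
3. Succeed if the coin for $(1+\kappa u)^{-(2-q)}$ shows heads.

The two displays show that these tests detect $M_q-1$.

Step 2 is reached with probability $u$. Step 3 is reached with probability at most

$$\mathbb E(x'-x)_+/\eta\le\mathbb E\big[(x'/\eta)(1-x/\eta)\big]=tu .$$

By (i), a test costs at most $1+u+t=2$. When $u=0$ it stops at step 1. The total rate is

$$\eta\big(\psi(1)-\psi(1-\eta)\big)=q\eta-1+(1-\eta)^q\le(q-1)\eta^2,$$

where we used $(1-\eta)^{q-1}\le1-(q-1)\eta$. ∎

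### B.3 Proof of the duel lemma and the small-power theorem

In a duel, an action of score $x$ gains relative mass $\int\nu fF\,\mathbf 1\{x>v\}$ and loses relative mass $\int\nu f\bar F\,\mathbf 1\{x\le v\}$. The difference is

$$\int\nu f\,(\mathbf 1\{x>v\}-\bar F)=g(x)-\mathbb E_wg(x).$$

At level $v$, step 3 is reached with probability $F(v)$ and step 4 with probability $F(v)\bar F(v)$. This gives the switch probability and the cost $1+\int\nu(F+F\bar Fc)$, which equals (3). Lemma 1 follows.

Now let $p\le2$ and use (4). Then $\nu f=\alpha z^{\alpha-1}/B$, so the duel has law $\pi$. If $u=0$, it uses one proposal almost surely. Assume $u>0$.

The first factor of $f(v)$ is $f_1=(1+\kappa u)^{-(1-\alpha)}$ with $\kappa=\eta/(1-\eta+v)$. The second is $1/B=M_p^{-\alpha/p}$. By Lemmas 2 and 3(iii), the second has a coin of cost at most $2\alpha^2\eta^2/(1+\alpha)\le1$. Flip it only if the first coin shows heads. Then

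$$c(v)\le\frac{1-f_1}{u}+f_1\le\frac1u .$$

The function $\nu\bar F$ is nonincreasing. The function $F$ is nondecreasing and has average $u$ on $[0,\eta]$. Chebyshev's integral inequality gives $\int\nu\bar FF\le u\int\nu\bar F$. The integral in (3) is therefore nonnegative, and the cost is at most $1+|\nu|=2-L$. This proves Theorem 2. ∎

### B.4 Tilted draws and the correction coin

Put $\lambda=-\log(1-\eta)$. For known scores $x\le x'$, a *log-test* draws $V$ with density $1/(\lambda(1-\eta+v))$ on $[0,\eta]$. It fails unless $x\le V<x'$. In that case it succeeds if the coin for $(1-\eta+V)/z(V)$ shows heads. This coin costs at most $\kappa_0$ by Lemma 3(i). The success probability is

$$\lambda^{-1}\log\big(z(x')/z(x)\big).\tag{8}$$

**Lemma 4 (Auxiliary procedures).** *For every $s\ge0$, the distribution $w_s$ can be sampled at cost at most $(1+\frac34\kappa_0)(1+\eta)^s$. The number $R$ has a coin of cost at most $\varepsilon_\eta U$. The number $1/B$ has a coin whose cost is bounded in terms of $p$ and $\eta$.*

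*Proof.* Use rejection sampling with acceptance probability

$$\left(\frac{z(x)}{z(\eta)}\right)^s=\left(\frac{1+x}{1+\eta}\right)^s\left(\frac{1-\kappa t}{1-\kappa't}\right)^s,\qquad\kappa=\frac\eta{1+x},\quad\kappa'=\frac\eta{1+\eta}.$$

Test the known factor first. With $d=\eta-x$, that factor is at most $e^{-sd/(1+\eta)}$. By Lemma 3(ii), the remaining coin costs at most $s\eta d/(1-d)\le s\kappa_0d$. A round therefore costs at most $1+\kappa_0(1+\eta)/e\le1+\frac34\kappa_0$.

Since $z(x)\ge1-\mu$,

$$\mathbb E\,\frac{z(\eta)}{z(x)}\le1+\frac{\eta-\mu}{1-\mu}\le1+\eta .$$

By Jensen's inequality, a round accepts with probability at least $(1+\eta)^{-s}$. This proves the first claim.

For $0<q<p$, let $G_q(s)=\min(s,q)\,(p-\max(s,q))/p$. Integration by parts gives, for smooth $\phi$ with $\phi(0)=0$,

$$\frac qp\phi(p)-\phi(q)=\int_0^pG_q(s)\phi''(s)\,ds .\tag{9}$$

Take $\phi(s)=\log M_s$, so that $\phi(0)=\phi(1)=0$. Then

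$$\log\frac1R=\int G_\alpha\phi'',\qquad \log B=\alpha\int G_1\phi'' .$$

Moreover, $\phi''(s)=\frac12\mathbb E\log^2(z(x')/z(x))$ for independent scores drawn from $w_s$. By (8), it is detected at rate $\lambda^2/2$ as follows: draw the two scores, and require two independent log-tests between them to succeed.

A level falls between the two scores with probability at most $1/2$. One such test therefore costs at most

$$2\left(1+\tfrac34\kappa_0\right)(1+\eta)^s+\kappa_0\le2\left(1+\tfrac54\kappa_0\right)(1+\eta)^s .$$

Lemma 2 now gives both coins. To bound the cost for $R$, apply (9) to $(1+\eta)^s-1$:

$$\log^2(1+\eta)\int_0^pG_\alpha(s)(1+\eta)^s\,ds=\frac{\alpha\eta U-(U-1)}p\le\eta U .$$

The cost is thus at most $\varepsilon_\eta U$. ∎

### B.5 Proof of the larger-power theorem and its corollary

For (5), flip the coin for $R$. On heads, sample $w_\alpha$ by Lemma 4. On tails, return one proposal. Equation (2) gives exactness, and Theorem 1 gives the lower bound.

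**Raising the tilt by one.** A *paired sampler at level $s$* returns $(A,Y)$ with $A\sim w$, $Y\sim w_s$ and $x(Y)\ge x(A)$. Call one execution a *run*. Let

$$\rho_s=M_{s+1}/M_s=1+\mathbb E[x(Y)-x(A)].$$

The quantity $\rho_s-1$ is detected at rate $\eta$ by making one run and succeeding with probability $(x(Y)-x(A))/\eta$. By Lemma 2, $1/\rho_s$ has a coin that uses at most $\eta/\rho_s$ runs on average.

Perform a duel whose proposals are the outputs $Y$ of independent runs, with $\nu=1$ and $f=1/\rho_s$. Its law is

$$\left(1+\frac{x-\mathbb E_{w_s}x}{\rho_s}\right)w_s=w_{s+1}.$$

Pairing the winner with the $A$ of the first run gives a paired sampler at level $s+1$.

Let $F$ now refer to $w_s$. The switch probability is $\sigma=\rho_s^{-1}\int F\bar F\le\eta/4$. By Cauchy–Schwarz,

$$\int\bar F=\int F\bar F+\int\bar F^2\ge\sigma+\sigma^2/\eta .$$

By (3) and Wald's identity, the step multiplies the cost by at most

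$$1+\eta-\int\bar F+\eta\sigma\le1+\eta-(1-\eta)\sigma-\sigma^2/\eta .\tag{10}$$

**Finishing the sample.** Run a paired sampler at level $\alpha$. If $Y=A$, return it. Otherwise flip a fresh coin for $R$, and return $Y$ on heads and $A$ on tails. The output has law (2), because the coin is irrelevant when $Y=A$.

For $Y\ne A$ to occur, some duel along the chain of first runs must switch. Thus $\Pr(Y\ne A)$ is at most the sum of the switch probabilities of the stages.

**Case (a).** Write $\alpha=q+n$ with $1\le q<2$ and $n$ a nonnegative integer. Obtain a paired sampler at level $q$ from one duel with

$$\nu(v)=q(1+v)^{q-1},\qquad f(v)=\left(\frac{z(v)}{1+v}\right)^{q-1}\frac1{M_q}.$$

Here $|\nu|=(1+\eta)^q-1\le0.44$, and the output law is $w_q$. Lemmas 2 and 3 give $c(v)\le\kappa_0+2\eta^2\le0.33$. The switch probability $\sigma_0$ is at most $|\nu|/4\le0.11$. By (3), the cost is at most

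$$(1+\eta)^q-0.67\sigma_0\le(1+\eta)^q(1-0.46\sigma_0).$$

Raise the tilt $n$ times, and let $\sigma'$ be the sum of these $n$ switch probabilities. Each factor in (10) is at most $(1+\eta)(1-2\sigma/3)$. Also, $\varepsilon_\eta$ increases with $\eta$, and $\varepsilon_{1/5}<0.4$. The total cost divided by $U$ is therefore at most

$$\exp\!\left(-0.46\sigma_0-\tfrac23\sigma'\right)+0.4\min\{1,\sigma_0+\sigma'\}.$$

This decreases in $\sigma'$ once $\sigma_0+\sigma'\ge1$. On the rest of its domain it is convex, and that region is the quadrilateral with vertices $(0,0)$, $(0.11,0)$, $(0.11,0.89)$ and $(0,1)$. The values at these vertices are at most $1$, $0.995$, $0.926$ and $0.914$. So the cost is at most $U$.

**Case (b).** Start from the pair $(A,A)$ at level $0$ and raise the tilt $\alpha\le5$ times. Let $\sigma_j\le1/8$ be the switch probability from level $j$ to level $j+1$. By (10), a level-$j$ run costs at most $(1+\eta)^j$, and the level-$\alpha$ run costs at most $Ue^{-y}$, where

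$$y=\sum_{j<\alpha}\left(\tfrac13\sigma_j+\tfrac43\sigma_j^2\right)\le\tfrac5{16}.$$

We use a cheaper coin for $R$. Since $M_\alpha=\prod_{j<\alpha}\rho_j$ and $R^p=M_\alpha/\rho_\alpha^\alpha$,

$$R=\prod_{j<\alpha}\left(\frac{\rho_{j+1}}{\rho_j}\right)^{-(j+1)/p},\qquad \frac{\rho_{j+1}}{\rho_j}=1+\frac{\operatorname{Var}_{w_j}(x)}{\rho_j^2}.$$

Detect the last fraction at rate $\eta^2/2$ as follows. Make two level-$j$ runs with output scores $x,x'$. Continue with probability $(x-x')^2/\eta^2$, and succeed if two coins for $1/\rho_j$ show heads.

The coins are reached with probability at most $\mathbb E|x-x'|/\eta=2\rho_j\sigma_j/\eta$. A test therefore uses at most $2+4\sigma_j$ runs on average. By Lemma 2, the product coin for $R$ costs at most $U\sum_je_j(1+2\sigma_j)$, where, with $k=\alpha-j\in\{1,\dots,5\}$,

$$e_j=\eta^2\left(1-\frac kp\right)(1+\eta)^{-k}\le\frac14\left(1-\frac k6\right)\left(\frac23\right)^k .$$

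The inequality uses that $\eta^2(1+\eta)^{-k}$ increases on $(0,1/2]$ for $k\le5$. Summing the five terms gives $\sum_je_j\le0.272$ and $\|e\|_2\le0.163$.

The coin is flipped with probability at most $\sum_j\sigma_j\le\sqrt5\,\|\sigma\|_2$. By Cauchy–Schwarz, its contribution to the cost, divided by $U$, is at most

$$0.272\sum_j\sigma_j+0.73\sum_j\sigma_j^2\le0.82\,y .$$

Finally, $1-e^{-y}\ge y(1-y/2)\ge0.84\,y$. The total cost is at most $U$, which completes the proof of Theorem 3.

**Nested updates.** Each sampler is exact for every base distribution. Feed the sampler for $\pi_{k+1}$ with independent outputs of the sampler for $\pi_k$. Wald's identity multiplies the cost bounds.

For the lower bound, use the two-action critic of Section B.1 at every stage. Then $\pi_K(a_1)/t\to U^K$ as $t\downarrow0$, and the argument following (7) gives $\mathbb EN_0\ge U^K$. This proves Corollary 1. ∎

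### B.6 Proof of the weight theorem and the shield

Let $x_0$ be the score of the given action. By (1), $r=1+r_+-r_-$, where

$$r_+=\frac{\mathbb E(z(x_0)^\alpha-z(x)^\alpha)_+}{B},\qquad r_-=\frac{\mathbb E(z(x)^\alpha-z(x_0)^\alpha)_+}{B}.$$

It suffices to estimate $r_+$ without bias within $[0,U-1]$, and $r_-$ without bias within $[0,1-L]$. We treat coins as $\{0,1\}$-valued.

**The case $\alpha\le1$.** For $r_-$, use $\nu$ and $f$ from (4). Draw $V\sim\nu/(1-L)$ and a score $x$. Return $1-L$ if $x_0\le V<x$ and the coin for $f(V)$ shows heads. Otherwise return $0$. The mean is $r_-$, and the coin costs at most $\kappa_0+1$.

For $r_+$, use the expansion

$$z(v)^{\alpha-1}=\sum_{n\ge0}c_n(\eta t)^n(1+v)^{\alpha-1-n},\qquad c_n=\prod_{i=1}^n\frac{i-\alpha}{i}\in[0,1].$$

Draw and mark proposals until one is low. After each high mark, abort with probability $1-\eta$. The event that the first low proposal follows $n$ high ones and has score $x$, with no abort, has measure $(\eta t)^n(1-x/\eta)\,w(dx)$. On this event, if $x<x_0$, set

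$$\xi=\frac{c_n}{1-x/\eta}\int_x^{x_0}\alpha(1+v)^{\alpha-1-n}\,dv .$$

In all other cases set $\xi=0$. The expansion gives $\mathbb E\xi=Br_+$. Concavity of $(1+x)^\alpha$ gives

$$0\le\xi\le\frac{U-(1+x)^\alpha}{1-x/\eta}\le U-1 .$$

Multiply $\xi$ by an independent coin for $1/B$. The cost is at most $1+1/(1-\eta)$.

**The case $\alpha>1$.** For $r_+$, draw $V$ with density $\alpha(1+v)^{\alpha-1}/(U-1)$ and a score $x$. Return $U-1$ if $x\le V<x_0$ and the coins for $(z(V)/(1+V))^{\alpha-1}$ and $1/B$ both show heads. Otherwise return $0$. The mean is $r_+$.

For $r_-$, note that

$$r_-=R\,\mathbb E_{w_\alpha}\big(1-(z(x_0)/z(x))^\alpha\big)_+ .$$

Draw $x$ from $w_\alpha$, and return $0$ if $x\le x_0$. Otherwise draw a $\mathrm{Poisson}(\alpha\lambda)$ number conditioned to be positive, and run that many log-tests between $x_0$ and $x$. The conditioning event has probability $1-L$. By (8), at least one test succeeds with probability

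$$\frac{1-(z(x_0)/z(x))^\alpha}{1-L}.$$

Return $1-L$ if this happens and a coin for $R$ shows heads. Otherwise return $0$. Lemmas 3 and 4 bound all these costs uniformly in $w$ and $x_0$. This proves Theorem 4.

**The shield.** Given a trajectory, the weights are independent and unbiased. Each prefix product therefore has conditional mean equal to the true prefix likelihood ratio. By change of measure, $\mathbb EZ_j$ is the difference between the $T$-step returns of $\pi$ and $w$.

The $Z_j$ are independent and satisfy $|Z_j|\le\mathcal B/2$, so Hoeffding's inequality gives the first subtracted term. The omitted tails differ by at most $\gamma^T/(1-\gamma)$.

For nested updates, estimate each ratio $\pi_{k+1}/\pi_k$ independently, using exact draws from $\pi_k$. These draws are available for all parameters by Theorems 2 and 3. The product is unbiased and lies in $[L^K,U^K]$. This proves Corollary 2. ∎

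### B.7 Proof of infinite calibration cost

Let $N$ be the number of proposals, and suppose $\mathbb E_\tau N<\infty$. Let $P_t$ be the law of the stopped transcript, including private randomness. Wald's identity gives

$$\mathrm{KL}(P_\tau\|P_t)=\mathbb E_\tau N\cdot\mathrm{KL}\big(\mathrm{Ber}(\tau)\,\|\,\mathrm{Ber}(t)\big)\le C^2(t-\tau)^2$$

for some constant $C$ and all $t$ near $\tau$.

Let $g_n(t)$ be the probability that $N>n$ and the second action is returned. Then $\varphi-g_n$ is a polynomial in $t$. Hence $g_n$ has one-sided derivatives at $\tau$, and by (6) they differ by $U-L$.

The squared Hellinger distance is at most the KL divergence, so

$$\big|\sqrt{g_n(t)}-\sqrt{g_n(\tau)}\big|\le C|t-\tau| .$$

Both one-sided derivatives thus have absolute value at most $2C\sqrt{g_n(\tau)}$. It follows that $U-L\le4C\sqrt{P_\tau(N>n)}$ for every $n$. The right side tends to zero, a contradiction. This proves Proposition 1. ∎
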